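\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand\rme{\mathrm{e}}
\newcommand\rmd{\mathrm{d}}
\newcommand\E{\mathbb{E}}
\newcommand\Var{\operatorname{Var}}
\newcommand\ch{\operatorname{ch}}
\newcommand\err{\mathcal{E}}
\newcommand\hel{\mathcal{H}}

\begin{document}

\title{Palette-colouring: reconstruction and freezing thresholds on trees with many colours}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A palette-colouring, or domatic partition, assigns one of $q$ colours to each vertex of a graph so that every closed neighbourhood contains all the colours. The paramagnetic solution of the belief propagation equations defines a random palette-colouring of a tree. We ask when the colour of the root can be inferred from the colours of distant vertices. We answer this question for large $q$, on random trees with concentrated degrees (including the linear and cut-Poissonian ensembles) whose mean degree lies between $q(\ln q-O(1))$ and $O(q\ln q)$. In this range, reconstruction is possible below, and impossible above, the mean degree $q[\ln q+\frac12\ln\ln q+\gamma_\rmd+o(1)]$, where $\gamma_\rmd\approx-1.142$ is an explicit constant. Within the window of width $O(q)$ below the threshold, we determine the optimal error exponent and show that recursive plurality voting attains it. The root becomes frozen only at mean degree $q[\ln q+o(1)]$. Thus, in contrast with ordinary colouring, the two thresholds differ already in their second-order terms.
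\end{abstract}

\section{Introduction}

Random constraint satisfaction problems often change character well before they run out of solutions. According to the cavity method, the solutions first split into clusters, and only later do the variables within a typical cluster become frozen~\cite{KMRSZ}. Both phenomena have exact counterparts on trees. One draws a random solution and reveals it far from the root. There is \emph{reconstruction} if this observation retains information about the root at arbitrarily large distances, and \emph{freezing} if it determines the root. M\'ezard and Montanari~\cite{MM} identified the onset of reconstruction with the clustering (dynamical) transition of the cavity method.

In the palette-colouring problem, each vertex must find all $q$ colours on itself and its neighbours. Such colourings are known in graph theory as domatic partitions~\cite{CH}, and they exist in every nearly regular graph once the degree exceeds $(1+o(1))q\ln q$~\cite{FHKS}. Bounkong, van Mourik and Saad~\cite{BMS} and Wong and Saad~\cite{WS} studied them on sparse random graphs, as a model of distributed storage. Pelizzola, Pretti and van Mourik~\cite{PPM} analysed the Belief Propagation (BP) equations, whose messages depend on pairs of colours, and computed the entropy of the colour-symmetric (paramagnetic) solution. They attributed the failure of their algorithm, at degrees where this entropy is still positive, to a clustered phase. The numerical work in~\cite{BMS,WS,PPM} concerns $q=4$. To our knowledge, neither reconstruction nor freezing has been studied for this model.

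The closest results concern ordinary colouring, where correlations grow with the degree. Freezing sets in at degree $q[\ln q+\ln\ln q+1+o(1)]$~\cite{MP,Sem}. Bhatnagar, Vera, Vigoda and Weitz~\cite{BVVW} found the leading term of the reconstruction threshold, and Sly~\cite{Sly} proved that it lies within $(\ln2+o(1))q$ of freezing. Sly and Zhang~\cite{SZ} showed that the gap is indeed of order $q$. Budzynski and Semerjian~\cite{BS} derived, non-rigorously, a functional equation for the third-order constant, and found the same equation for hypergraph bicolouring. Other trees and other constraints are treated in~\cite{Eft,MRT}. These examples suggest that, at large degree, reconstruction is a small correction to freezing.

In this paper we show that palette-colouring behaves differently. Call a neighbour of a vertex \emph{private} if it has no other source for the colour of that vertex. The mean number $\mu$ of private neighbours decreases with the degree. We find that freezing requires $\mu\simeq\ln q$, whereas reconstruction requires only $\mu\simeq3.13\sqrt{\ln q}$. The square root can be understood as follows. Let each neighbour vote for the colours it appears to lack. If a fraction $\varepsilon$ of the colours it sees have been guessed wrongly, the luckiest wrong colour collects about $\ln q/\ln(1/\varepsilon)$ votes. The true colour collects a Poisson number of votes with mean $\mu$, and falls short of a given fraction of $\mu$ with probability $\rme^{-\Theta(\mu)}$. Identifying this probability with $\varepsilon$ gives $\mu^2\asymp\ln q$.

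Our main task is to prove that no inference method, including BP, has a better threshold than this voting rule, up to $o(q)$ in the degree. The use of coincidences to reconstruct over a large alphabet goes back to Mossel~\cite{Mos}. From~\cite{Sly,BVVW} we borrow the plan of first making the information small and then proving a contraction. The first stage needs a different argument here, because the absence of frozen variables is far from sufficient. We use recolourings to bound how much a single private neighbour can reveal.

\section{Statement of the problem and main results}
\label{sec:statement}

For each $q$, let $\rho_d$ be a degree distribution on $d\ge q-1$, with mean $c$. All asymptotic notation refers to $q\to\infty$. A quantity is \emph{negligible} if it is $o(q^{-b})$ for every fixed $b$. We assume throughout that, for some constant $a$,
\begin{equation}
 q(\ln q-a)\le c\le a\,q\ln q,
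 \qquad
 \sum_{|d-c|>q^{3/4}}d^3\rho_d\quad\text{is negligible}.
 \label{eq:hyp}
\end{equation}
In this range of $c$, the second condition holds for both ensembles of~\cite{PPM}. These are the \emph{linear} one, supported on $\lfloor c\rfloor$ and $\lceil c\rceil$, which includes regular trees, and the \emph{cut-Poissonian} one, in which $d-q+1$ is a Poisson variable.

Let $T$ be the local limit of a random graph with these degrees. Its root $o$ has $d$ children with probability $\rho_d$. Every other vertex has, independently, $d-1$ children with probability $d\rho_d/c$. We write $\ch(i)$ for the set of children of $i$. The \emph{level} of a vertex is its distance from $o$.

A paramagnetic message from a vertex $i\ne o$ of colour $x$ to its parent of colour $y$ is specified by a ratio $u_i\in[0,1]$. We put
\[
 \bar m_i(x,y)=\begin{cases}u_i&\text{if }x=y,\\1&\text{otherwise},\end{cases}
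 \qquad
 \nu_i(x|y)=\frac{\bar m_i(x,y)}{q-1+u_i}.
\]
Let $K_{xy}$ be the event that every colour other than $x$ and $y$ occurs among the children of the vertex under consideration. Let $\kappa_i(x,y)$ be its probability when the children $k$ of $i$ are coloured independently with laws $\nu_k(\cdot|x)$. The zero-temperature BP equation reads
\begin{equation}
 u_i=\frac{\kappa_i(x,x)}{\kappa_i(x,y)}\qquad(x\ne y).
 \label{eq:para}
\end{equation}
Inclusion--exclusion turns it into the reduced propagation equation of~\cite{PPM}. The right-hand side is a continuous $[0,1]$-valued function of the incoming ratios, so solutions exist on $T$ by compactness. Our results hold for any measurable choice of solution.

The corresponding random colouring $(x_i)$ is generated from the root. The colour $x_o$ is uniform. Given that $i$ has colour $x$ and its parent has colour $y$, the children of $i$ are coloured by the above product law, conditioned on $K_{xy}$. At the root we take $y=x$.

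Since the constraints have range two, we observe the colours $\xi$ on two consecutive levels, $n$ and $n+1$. Deeper levels give no further information. The smallest possible probability of guessing the root wrongly is
\[
 \err_n=\E\Bigl[1-\max_x\Pr(x_o=x\mid T,\xi)\Bigr].
\]
By the Markov property, $\err_n$ increases to a limit $\err\le1-1/q$. Reconstruction is impossible precisely when $\err=1-1/q$.

To state the result, define
\[
 \psi(t)=\begin{cases}1-t+t\ln t&\text{if }0\le t\le1,\\0&\text{if }t>1,\end{cases}
 \qquad\phi(t)=t\,\psi(t).
\]
On $(0,1)$, the derivative $\phi'(t)=1-t+2t\ln t$ is strictly convex, with $\phi'(0^+)=1$, $\phi'(1)=0$ and $\phi''(1^-)>0$. It therefore has a single zero $t_\rmd\approx0.2847$, at which $\phi$ is maximal. Set
\begin{equation}
 \gamma_\rmd=\tfrac12\ln\phi(t_\rmd)=\tfrac12\ln\frac{t_\rmd(1-t_\rmd)}2\approx-1.142.
\end{equation}

\begin{theorem}\label{thm:rec}
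Assume \eqref{eq:hyp}, and write $c=q(\ln q+\frac12\ln\ln q+\gamma)$.
\begin{enumerate}
\item[(a)] If $\liminf\gamma>\gamma_\rmd$, then $\err=1-1/q$ for all sufficiently large $q$.
\item[(b)] If $\limsup\gamma<\gamma_\rmd$, then $\err\to0$.
\item[(c)] If $\gamma\to\gamma_0\in(-\infty,\gamma_\rmd)$, and $t_0$ is the smaller root of $\phi(t)=\rme^{2\gamma_0}$, then
\[
 \err=\exp\Bigl[-\Bigl(\frac{\rme^{\gamma_0}}{t_0}+o(1)\Bigr)\sqrt{\ln q}\Bigr].
\]
The voting rule of section~\ref{sec:vote} attains this exponent.
\end{enumerate}
\end{theorem}

A colouring of the levels up to $n+1$ is \emph{compatible} if it agrees with $\xi$ and satisfies the constraints of all vertices at levels up to $n$. The root is \emph{frozen} if it has the same colour in all compatible colourings.

\begin{theorem}\label{thm:frz}
Assume \eqref{eq:hyp}, and write $c=q(\ln q+\zeta)$. Each of the following holds with probability $1-o(1)$, uniformly in $n\ge3$.
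\begin{enumerate}
\item[(a)] If $\liminf\zeta>0$, each of the $q$ colours occurs at the root in some compatible colouring.
\item[(b)] If $\limsup\zeta<0$, the root is frozen.
\end{enumerate}
\end{theorem}

Between the two thresholds, the distant colours typically exclude no colour at the root, and yet they identify it with probability tending to one.

\section{Private neighbours and plurality voting}
\label{sec:vote}

We first collect some facts used in all the proofs. Put
\[
 p=\rme^{-c/q},\qquad \mu=cp,\qquad \ell=\sqrt{\ln q}.
\]
By \eqref{eq:hyp}, $q^{-a}\le p\le\rme^a/q$ and $\mu=O(\ln q)$. The quantity $\mu$ decreases with $c$, and $\mu=(\rme^{-\gamma_0}+o(1))\ell$ when $\gamma\to\gamma_0$.

For a fixed tree, we use three laws for the colours of the subtree rooted at $i$:
\begin{itemize}
\item $P_i^{xy}$ is the law given that $i$ has colour $x$ and its parent has colour $y$. We only consider pairs that can occur, so $x\ne y$ if $u_i=0$, and $x=y$ at the root.
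\item $P_i^{\bullet y}=\sum_x\nu_i(x|y)P_i^{xy}$.
\item $\hat P_i^x$ gives colour $x$ to $i$, and colours the subtrees of its children $k$ independently with laws $P_k^{\bullet x}$.
\end{itemize}
Thus $P_i^{xy}=\hat P_i^x(\,\cdot\mid K_{xy})$. Let $\xi_i$ be the part of $\xi$ in the subtree of $i$. By \eqref{eq:para}, $\nu_i(x|y)/\kappa_i(x,y)$ does not depend on $x,y$. In the probability of a colouring, the only non-constant factors are therefore the constraints and the factors $\nu$ at level $n+1$, and the latter are determined by $\xi_i$. We obtain the following property.
\begin{itemize}
\item[(U)] Let $i$ be at a level less than $n$. Under $P_i^{\bullet y}$, given $\xi_i$, all compatible colourings of the subtree (with parent colour $y$) are equally likely. The same holds for the whole tree given $\xi$.
\end{itemize}

A vertex $k\ne o$ is \emph{private} if the colour of its parent occurs neither at $k$ nor among its children. By \eqref{eq:para}, for every colour $z$, including $z=x$,
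\[
 P_k^{\bullet x}(x_k=z,\ k\text{ not private})=\frac{u_k}{q-1+u_k}.
\]
Hence, under $\hat P_i^x$, the children are private independently, with probabilities
\[
 p_k=\frac{(q-1)(1-u_k)}{q-1+u_k},
\]
and \emph{the non-private children have independent uniform colours}.

A vertex is \emph{free} if it has no private child and its children show all $q$ colours. A free vertex can be given any colour without violating a constraint in its own subtree. A child of a private vertex $k$ is \emph{spare} if the other children show all the colours except possibly those of $k$ and of its parent. At most $q-2$ children fail to be spare.

A vertex is \emph{typical} if its degree is within $q^{3/4}$ of $c$. It is \emph{$R$-typical} if generations $0,\dots,R-1$ of its subtree lie at levels up to $n$ and consist of typical vertices. For fixed $R$, a vertex at level at most $n-R+1$ fails to be $R$-typical with negligible probability. We write $D$ for the number of children of the vertex under consideration. The next lemma is proved in appendix~\ref{app:single}.

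\begin{lemma}\label{lem:basic}
Let $i$ be $1$-typical.
\begin{enumerate}
\item[(i)] Under $\hat P_i^x$, a given colour $y$ is absent from the children with probability $(1+o(1))p$, provided that $y\ne x$ or that $i$ is $2$-typical. The probability that more than $\sqrt q$ children have colour $x$ is negligible.
\item[(ii)] $\kappa_i(x,y)=\rme^{-qp}+o(1)$ for all $x,y$. In particular, $P_i^{xy}\le O(1)\,\hat P_i^x$.
\item[(iii)] If $i\ne o$, both $1-u_i$ and $p_i$ equal $(1+o(1))p$.
\item[(iv)] If $i$ is $2$-typical, then $P_i^{xy}(i\text{ is free})\ge(\rme^{-qp}+o(1))\,\rme^{-(1+o(1))\mu}$.
\end{enumerate}
\end{lemma}

All our estimates are uniform in $n$, in the tree, and in the ratios at level $n+1$, which we allow to be arbitrary numbers in $[0,1]$. An asterisk denotes the supremum over these ratios of a quantity attached to a vertex. Such suprema depend only on the finite subtree of that vertex. Given the tree down to a level, they are therefore independent and identically distributed along that level.

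We use the Chernoff bounds~\cite{BLM} in the following form. A sum of independent variables in $[0,b]$, with mean $M$, is at most $M-v$ with probability at most $\rme^{-v^2/(2bM)}$, and at least $M+v$ with probability at most $\rme^{-v^2/(2b(M+v))}$. Also, let $X$ be binomial with $D\ge c/2$ trials and mean $(\theta+o(1))\ell$, and let $s=(b+o(1))\ell$ be a non-negative integer, where $\theta>0$ and $b\ge0$ are fixed. Stirling's formula gives
\begin{equation}
 \Pr(X\le s)=\exp[-(\theta\psi(b/\theta)+o(1))\ell].
 \label{eq:poisson}
\end{equation}

We now define the voting rule. Take $n$ even, and put $\hat x_i=x_i$ at level $n$. For $i$ at a smaller even level, each child $k$ votes for every colour absent from $\{\hat x_l:l\in\ch(k)\}$. The estimate $\hat x_i$ is the colour with most votes, ties being broken uniformly at random. Let $w_i=\max_{x,y}P_i^{xy}(\hat x_i\ne x)$.

\begin{lemma}\label{lem:vote}
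Let $\theta,\Lambda>0$ be constants with $\theta\psi(1/(\theta\Lambda))>\Lambda$. Suppose that $\mu\ge(\theta-o(1))\ell$, and put $\varepsilon=\rme^{-\Lambda\ell}$. Let $i$ be a $3$-typical vertex at an even level, with $\sum_{l\in\ch(k)}w_l\le2c\varepsilon$ for every child $k$. Then $w_i\le\varepsilon/2$ for large $q$.
\end{lemma}

\begin{proof}
By lemma~\ref{lem:basic}(ii), it suffices to show that the error probability under $\hat P_i^x$ is $o(\varepsilon)$. Under this law the children vote independently.

Suppose that $k$ is private, and condition on the colours of $k$ and its children. For $l\in\ch(k)$, the colours outside $\{x_l,x_k\}$ are equally likely values of $\hat x_l$, and all are wrong. Hence $\hat x_l=x$ with probability at most $w_l/(q-2)$. It follows that $k$ votes for $x$ with probability at least
\[
 p_k\Bigl(1-\frac{2c\varepsilon}{q-2}\Bigr)=(1-o(1))p.
\]

Now let $y\ne x$. The colour $y$ can be absent from the children of $k$ only if $x_k=y$, so this has probability $O(p/q)$. Otherwise, a vote for $y$ requires that $y$ occurs among these children and that all its holders are wrongly estimated. Given $x_k=z$, and writing $\nu_l=\nu_l(y|z)\le1/(q-1)$, lemma~\ref{lem:basic} bounds the probability of this event by
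\[
 O(1)\Bigl[\prod_l(1-\nu_l+\nu_lw_l)-\prod_l(1-\nu_l)\Bigr]
 \le O(p)\bigl[\rme^{2c\varepsilon/(q-2)}-1\bigr]=O(p\,\varepsilon\ln q).
\]
The mean number of votes for $y$ is thus at most $M=\rme^{-(\Lambda-o(1))\ell}$.

Choose $\eta>0$ with $\theta\psi((1+\eta)/(\theta\Lambda))>\Lambda$, and let $s=\lceil(1+\eta)\ell/\Lambda\rceil$. Some wrong colour receives at least $s$ votes with probability at most $qM^s\le q^{-\eta+o(1)}=o(\varepsilon)$. By \eqref{eq:poisson}, the true colour receives at most $s$ votes with probability $o(\varepsilon)$.
\end{proof}

Under the same assumptions on $\theta$, $\Lambda$ and $\mu$, we deduce that $\E w_i^*\le\varepsilon$ at every even level. This is trivial at level $n$. Suppose that it holds two levels below $i$. Given typical degrees for $i$ and its children, each sum $\sum_{l\in\ch(k)}w_l^*$ has independent terms and mean at most $(1+o(1))c\varepsilon$. Since $c\varepsilon=q^{1-o(1)}$, it exceeds $2c\varepsilon$ with negligible probability. Hence $\E w_i^*$ is at most $\varepsilon/2$ plus a negligible term, which completes the induction. At the root we obtain $\err\le\rme^{-\Lambda\ell}$.

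Suppose now that $\limsup\gamma\le\gamma_0<\gamma_\rmd$. Take $\theta=\rme^{-\gamma_0}$ and $\Lambda=1/(\theta t)$, with $t\in(t_0,t_\rmd)$. The condition of lemma~\ref{lem:vote} becomes $\phi(t)>\rme^{2\gamma_0}$, which holds. This proves theorem~\ref{thm:rec}(b). Letting $t\downarrow t_0$ proves the upper bound in (c).

\section{Soft vertices and optimality of voting}
\label{sec:soft}

In this section and the next, we assume that $\mu\le(\theta+o(1))\ell$ for a constant $\theta$. Then $qp\to0$, so $\kappa_i=1-o(1)$ at $1$-typical vertices. Fix $\delta\in(0,1/3)$ and define
\[
 \pi_i(x|y)=P_i^{\bullet y}(x_i=x\mid\xi_i),
 \qquad
 \sigma_i=P_i^{xy}\bigl(\pi_i(x|y)\le q^{-\delta}\bigr)\quad(x\ne y).
\]
Thus $\sigma_i$ is the probability that $i$ is \emph{soft}, meaning that its true colour has posterior probability at most $q^{-\delta}$. We define $\sigma_o$ in the same way, using the posterior of $x_o$ given $\xi$.

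The first lemma says that soft children prevent an observer from being very confident that a vertex is private.

\begin{lemma}\label{lem:doubt}
Let $k\ne o$ be $2$-typical, and suppose that $\sigma_l\ge\varepsilon\ge q^{-\delta/2}$ for all its children $l$. Then, except with negligible $P_k^{\bullet x}$-probability,
\[
 r_k:=P_k^{\bullet x}(k\text{ is not private}\mid\xi_k)\ge\varepsilon/4.
\]
\end{lemma}

\begin{proof}
Put $S=\sum_{l\text{ spare}}\pi_l(x|x_k)$ if $k$ is private, and $S=0$ otherwise. We first show that
\begin{equation}
 r_k\ge\E[S\mid\xi_k].
 \label{eq:switch}
\end{equation}
Given $\xi_k$ and $x_k=z\ne x$, the colours of the children have the product law $\prod_l\pi_l(\cdot|z)$, conditioned on $K_{zx}$. Fix a child $l$. Fix also colours for the other children which avoid $x$ and include all colours outside $\{x,z\}$. Then $x_l$ has exactly the law $\pi_l(\cdot|z)$. If $x_l\ne x$, then $k$ is private and $l$ is spare. If $x_l=x$, then $l$ is the only child of colour $x$, and $k$ is not private. The second event has at least $\pi_l(x|z)$ times the probability of the first. Events of the second kind are disjoint for different choices, so summation gives \eqref{eq:switch}.

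Next we bound a typical term of $S$. Abbreviate $\pi(\cdot)=\pi_l(\cdot|z)$, let $\chi$ be the indicator of $\pi(x)\le q^{-\delta}$, and put $X_l=\pi(x)\chi$. Let $\nu=1/(q-1+u_l)$, and let $\E^{vz}$ and $\E^{\bullet z}$ denote expectation under $P_l^{vz}$ and $P_l^{\bullet z}$. By Bayes' rule, $\nu\,\E^{vz}f=\E^{\bullet z}[\pi(v)f]$ for every $v\ne z$ and every function $f$ of $\xi_l$. By symmetry, $\E^{vz}X_l$ is the same for all $v\notin\{x,z\}$. For these $v$,
\[
 (q-2)\,\E^{vz}X_l=\nu^{-1}\,\E^{\bullet z}\bigl[(1-\pi(x)-\pi(z))\pi(x)\chi\bigr]
 =\E^{xz}\bigl[(1-\pi(x)-\pi(z))\chi\bigr].
\]
Symmetry also gives $(q-1)\nu\,\E^{xz}\pi(z)\le\E^{\bullet z}\pi(z)\le\nu$. Therefore
\[
 \E^{vz}X_l\ge\frac{\sigma_l-q^{-\delta}-1/(q-1)}{q-2}\ge\frac{\varepsilon}{2q}.
\]

Condition on the colours of $k$ and its children, with $k$ private. Apart from an event of negligible probability, at least $D-q-\sqrt q\ge c/2$ children are spare and have colours outside $\{x,z\}$. Their variables $X_l$ are independent, lie in $[0,q^{-\delta}]$, and have total mean at least $c\varepsilon/(4q)\ge2\varepsilon$. So $S<\varepsilon$ has conditional probability at most $\exp(-q^\delta\varepsilon/4)$, which is negligible.

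By Markov's inequality, except with negligible probability, the event that $k$ is private and $S<\varepsilon$ has probability at most $1/4$ given $\xi_k$. Then \eqref{eq:switch} gives $r_k\ge\varepsilon(3/4-r_k)$, whence $r_k\ge\varepsilon/4$.
\end{proof}

The second lemma shows that each private child can increase the posterior of the true colour by a factor of at most about $1/\varepsilon$, and that all the other children together matter little.

\begin{lemma}\label{lem:soft}
Let $i$ be $3$-typical, let $J$ be its set of private children, and let $s$ be an integer with $0\le s\le\ln q$. If $s>0$, suppose that all grandchildren $l$ of $i$ have $\sigma_l\ge\varepsilon\ge q^{-\delta/2}$, and that $(\varepsilon/4)^s\ge q^{2\delta-1}$. Then
\[
 \sigma_i\ge P_i^{xy}(|J|\le s)-q^{-\delta+o(1)},
\]
where $y\ne x$, or $y=x$ if $i$ is the root.
\end{lemma}

\begin{proof}
A compatible colouring in which $i$ is free and has colour $x$ yields $q$ compatible colourings by recolouring $i$. Different colourings yield disjoint families. By (U),
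\[
 \pi_i(x|y)\,P_i^{xy}(i\text{ free}\mid\xi_i)\le1/q.
\]
Since freeness implies $K_{xy}$, this remains true with $\hat P_i^x$ in place of $P_i^{xy}$.

For a fixed set $L\subseteq\ch(i)$, let $F_L$ be the event that the children outside $L$ are non-private and show all $q$ colours. Put $f_L=\hat P_i^x(F_L\mid\xi_i)$. If $F_L$ holds and no member of $L$ is private, then $i$ is free. Under $\hat P_i^x$, the subtrees of the children remain independent given $\xi_i$. Hence, simultaneously for all $L$,
\begin{equation}
 \pi_i(x|y)\,f_L\prod_{k\in L}r_k\le1/q.
 \label{eq:free}
\end{equation}

We apply this with $L=J$. Suppose that $K_{xy}$ holds and $|J|\le s$. We exclude three events, whose probabilities we bound under $\hat P_i^x$.

First, if $s>0$, we exclude the event that some $r_k$ is less than $\varepsilon/4$. Its probability is negligible by lemma~\ref{lem:doubt}.

Second, we exclude the event that $F_J$ fails. In view of $K_{xy}$, a colour missing from the non-private children must be $x$, $y$, or the colour of a member of $J$. Given $J$ and the colours of its members, the other children are uniform and independent. So this event has probability at most $(s+2)(1-1/q)^{D-s}=O(p\ln q)$.

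Third, we exclude the event that $F_J$ holds and $f_J<q^{-\delta}$. For fixed $L$, the event $F_L\cap\{f_L<q^{-\delta}\}$ has probability at most $q^{-\delta}$, by the definition of $f_L$. It depends only on the subtrees outside $L$. The excluded event therefore has probability at most
\[
 \sum_Lq^{-\delta}\prod_{k\in L}p_k=q^{-\delta}\prod_k(1+p_k)\le q^{-\delta}\rme^{O(\ell)}=q^{-\delta+o(1)}.
\]

Outside these events, $f_J\prod_{k\in J}r_k\ge q^{\delta-1}$, so $i$ is soft by \eqref{eq:free}. Conditioning on $K_{xy}$ multiplies the three bounds by at most $1+o(1)$.
\end{proof}

We now iterate. Given $J$ with $|J|\le s$, the event $F_J$ has $\hat P_i^x$-probability at least $1-q(1-1/q)^{D-s}=1-o(1)$. Consequently
\begin{equation}
 P_i^{xy}(|J|\le s)\ge\tfrac12\hat P_i^x(|J|\le s),
 \qquad
 P_i^{xy}(|J|>s)\le2\hat P_i^x(|J|>s).
 \label{eq:compare}
\end{equation}
Under $\hat P_i^x$, the number $|J|$ is dominated by a binomial variable with $D$ trials and mean $(\theta+o(1))\ell$. Define
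\begin{equation}
 \Lambda_0=\theta,\qquad
 \Lambda_{j+1}=\theta\,\psi\Bigl(\frac{1-3\delta}{\theta\Lambda_j}\Bigr),
 \label{eq:map}
\end{equation}
stopping if the value $0$ is reached. Then, for each fixed $j$,
\begin{equation}
 \sigma_i\ge\rme^{-(\Lambda_j+o(1))\ell}\quad\text{for every $(2j+3)$-typical vertex $i$}.
 \label{eq:sigma}
\end{equation}
For $j=0$, this follows from lemma~\ref{lem:soft} with $s=0$, together with \eqref{eq:compare} and \eqref{eq:poisson}. For the induction step, take $\varepsilon$ to be the bound in \eqref{eq:sigma} and $s=\lfloor(1-3\delta)\ell/\Lambda_j\rfloor$. Then $(\varepsilon/4)^s=q^{3\delta-1+o(1)}$, and the same three results apply.

The map in \eqref{eq:map} is continuous, non-decreasing and at most $\theta$, and it vanishes near $0$. Hence $\Lambda_j$ either reaches $0$ in finitely many steps, or decreases to a positive fixed point. The positive fixed points are the numbers
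\begin{equation}
 \Lambda=\frac{1-3\delta}{\theta t},\qquad\text{where}\quad\theta^2\phi(t)=1-3\delta.
 \label{eq:fixed}
\end{equation}

We can now finish the proof of theorem~\ref{thm:rec}(c), with $\theta=\rme^{-\gamma_0}$. Let $\pi$ be the posterior law of $x_o$. Since $1-\max_x\pi(x)\ge\frac12[1-\sum_x\pi(x)^2]$, we have
\[
 \err_n\ge\tfrac12\,\E[1-\pi(x_o)]\ge\tfrac14\,\E\sigma_o .
\]
By \eqref{eq:sigma}, $\err\ge\rme^{-(\Lambda_j+o(1))\ell}$ for each $j$. The infimum of the $\Lambda_j$ is at most $1/(\theta t_\delta)$, where $t_\delta$ is the smaller root in \eqref{eq:fixed}. As $\delta\to0$ we have $t_\delta\to t_0$, which gives the required lower bound.

In the setting of theorem~\ref{thm:rec}(a), we may instead choose $\theta<\rme^{-\gamma_\rmd}$, and then $\delta$ so small that $\theta^2\phi(t_\rmd)<1-3\delta$. There is now no positive fixed point, so \eqref{eq:sigma} holds for some $j$ with $\Lambda_j=0$. Apply lemma~\ref{lem:soft} once more, with $\varepsilon=\rme^{-o(\ell)}$ and $s=\lceil3\theta\ell\rceil$. By \eqref{eq:compare} and the Chernoff bound, $P_i^{xy}(|J|>s)=\rme^{-\Omega(\ell)}$. Thus there is a constant $R_1$ such that
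\begin{equation}
 \sigma_i\ge1-o(1/\ln q)\quad\text{for every $R_1$-typical vertex $i$}.
 \label{eq:allsoft}
\end{equation}

\section{Decay of correlations}
\label{sec:decay}

We remain in the setting of theorem~\ref{thm:rec}(a). It remains to show that, once nearly all vertices are soft, the residual information tends to zero with the distance, at fixed $q$.

For $i\ne o$ at a level up to $n$, regard $P_i^{xy}$ as a law for $\xi_i$, and let $P_i$ be its average over the pairs $x\ne y$. Define
\[
 m_i(x,y)=\bar m_i(x,y)\frac{\rmd P_i^{xy}}{\rmd P_i},
 \qquad
 h_i(y)=\frac1q\sum_xm_i(x,y),
\]
with $m_i(x,x)=0$ if $u_i=0$. These are the BP messages produced by the boundary condition $\xi_i$. Since $u_iP_i^{xx}\le P_i^{xy}$ for $y\ne x$, they are well defined and lie in $[0,q^2]$. The mean of $m_i$ under $P_i$ is $\bar m_i$. We measure the fluctuations under $P_i$ by
\[
 \tau_i=\Var h_i(y)+q^{-2}\max_{x,z}\Var m_i(x,z),
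\]
which does not depend on $y$. In appendix~\ref{app:contract} we deduce the following from \eqref{eq:allsoft}.

\begin{lemma}\label{lem:contract}
In the setting of theorem~\ref{thm:rec}(a), there is a constant $R_2$ such that every $R_2$-typical vertex $i\ne o$ satisfies $\tau_i\le O(q^{-2})\sum_{k\in\ch(i)}\tau_k$.
\end{lemma}

A typical vertex has $O(q\ln q)$ children, so this is a strong contraction. To pass through atypical vertices, we use the squared Hellinger distance $\hel(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. It is jointly convex and subadditive over products, and its square root is a metric. Put
\[
 g_i=\max_{x,y}\,\bar m_i(x,y)\,\hel(P_i^{xy},P_i)
 =\max_{x,y}\,\E_{P_i}\Bigl(\sqrt{m_i(x,y)}-\sqrt{\bar m_i(x,y)}\Bigr)^2\le2.
\]

Let $i$ be any vertex at a level less than $n$, and let $Q=\bigotimes_{k\in\ch(i)}P_k$. Changing the colour of a child from $x$ to any other colour preserves $K_{xy}$, so
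\begin{equation}
 P_i^{xy}(x_k=x)\le\frac{u_k}{q-1}.
 \label{eq:diag}
\end{equation}
The law $P_i^{xy}$ is a mixture of the products $\bigotimes_kP_k^{x_kx}$. By convexity, subadditivity and \eqref{eq:diag},
\begin{equation}
 \hel(P_i^{xy},Q)\le2\sum_kg_k.
 \label{eq:hel}
\end{equation}
For $i\ne o$ the same bound holds for $\hel(P_i,Q)$, and the triangle inequality gives $g_i\le8\sum_kg_k$.

At a $1$-typical vertex we have $\bar m_i\ge1/2$ and $m_i\le q^2$. Therefore $g_i\le2q^2\tau_i$ and $\tau_i\le8q^2g_i$. Put $R=R_2+5$, and let $i\ne o$ lie at a level at most $n-R$. Write $N_j$ for generation $j$ of its subtree, and $\chi$ for the indicator that $i$ is not $R$-typical. If $\chi=0$ we apply lemma~\ref{lem:contract} five times, and otherwise we apply the general bound $R$ times. This gives
\[
 g_i^*\le O(q^{-6})\sum_{l\in N_5}g_l^*+8^R\chi\sum_{l\in N_R}g_l^*.
\]
Let $G_r$ be the mean of $g_i^*$ for a non-root vertex at level $n-r$, which depends only on $r$ and the ensemble. The indicator $\chi$ is determined by the degrees in generations $0,\dots,R-1$. Hence
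\[
 G_r\le O(q^{-6})\,\E|N_5|\;G_{r-5}+8^R\,\E\bigl[\chi|N_R|\bigr]\;G_{r-R}\qquad(r\ge R).
\]
By \eqref{eq:hyp}, $\E|N_5|\le(2c)^5$, and $\E|N_R|^2$ is bounded by a power of $q$. The first coefficient is thus $o(1)$, and the second is negligible by the Cauchy--Schwarz inequality. For large fixed $q$ both are less than $1/4$, so $G_r\to0$ exponentially as $r\to\infty$.

Finally, \eqref{eq:hel} at the root gives $\E\,\hel(P_o^{xx},Q)\le2c\,G_{n-1}\to0$ for every $x$. The mean total variation distance between the laws of $\xi$ for different root colours therefore tends to zero. This proves theorem~\ref{thm:rec}(a).

\section{Freezing threshold}

We first prove theorem~\ref{thm:frz}(a). Here $\mu\le(1-2\eta)\ln q$ for some constant $\eta>0$. By lemma~\ref{lem:basic}(iv), a $2$-typical vertex is free with probability at least $q^{\eta-1}$, whatever its colour and that of its parent.

We may suppose that the root is $4$-typical. Condition on the colours at levels $0$, $1$ and $2$. Each private child $k$ of the root has at least $c/2$ spare children, and these are free independently. Except with negligible probability, every such $k$ has a child which is both spare and free. Give that child the colour $x_o$. All constraints remain satisfied, and the root no longer has private children.

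By lemma~\ref{lem:basic}(i) and (ii), the colour $x_o$ occurs among the children of the root with probability $1-O(p)$. In that case the root is now free, and can take any colour. Only levels $0$ and $2$ have been altered, which proves (a).

For (b) we adapt the naive reconstruction argument of~\cite{MP,Sem}. Choose a constant $\eta\in(0,1)$ with $(1-\eta)\mu\ge(1+\eta)\ln q$. We make the following recursive definitions. The vertices at levels $n$ and $n+1$ are \emph{certified}. A non-root vertex at a level up to $n$ is a \emph{witness} if it is private, and it and all its children are certified. A vertex at a level less than $n$ is certified if one of its children is a witness. The constraint at a witness forces the colour of its parent. So, by induction, a certified vertex has the same colour in all compatible colourings.

Call $k$ \emph{good} if $P_k^{zx}(k\text{ is a witness})\ge(1-\eta)p$ for $z\ne x$ and for all ratios at level $n+1$. Call a vertex at a level less than $n$ \emph{supported} if it is typical and at most $\sqrt q$ of its children are not good.

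Let $i$ be supported. Condition on the colours of $i$ and its children, and suppose that at most $\sqrt q$ children share the colour of $i$. The children are then witnesses independently, so $i$ is uncertified with probability at most
\[
 [1-(1-\eta)p]^{D-2\sqrt q}\le q^{-1-\eta/2}.
\]
By lemma~\ref{lem:basic}, $i$ is therefore uncertified with probability at most $2q^{-1-\eta/2}$ under each $P_i^{xy}$. For $x\ne y$, the same bound holds given that $i$ is private. Indeed, that event is determined by the colours on which we conditioned, and its probability is at least $q^{-a}/2$.

Now let $k$ be typical, and suppose that $k$ and each of its children are either supported or at a level at least $n$. By a union bound, for $z\ne x$,
\[
 P_k^{zx}(k\text{ is a witness})\ge(1-u_k)\bigl[1-2(D+1)q^{-1-\eta/2}\bigr]=(1-o(1))p,
\]
so $k$ is good.

It follows by induction, starting at level $n$, that each non-root vertex is good with probability at least $1-1/q$. Indeed, if this holds at all deeper levels, the Chernoff bound shows that the hypotheses of the previous paragraph fail with negligible probability. By the same bound, the root is supported except with negligible probability. It is therefore certified with probability $1-o(1)$, which proves (b).

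\section{Summary and conclusions}

We have located two transitions of the paramagnetic palette-colouring measure on random trees, for large $q$ and under assumption~\eqref{eq:hyp}. Upon decreasing the mean degree, reconstruction and freezing set in at
\[
 c_\rmd=q\bigl[\ln q+\tfrac12\ln\ln q+\gamma_\rmd+o(1)\bigr]
 \qquad\text{and}\qquad
 c_{\mathrm f}=q\bigl[\ln q+o(1)\bigr],
\]
respectively. The constant $\gamma_\rmd$ and the optimal error exponent both come from the scalar map $\Lambda\mapsto\theta\psi(1/(\theta\Lambda))$. This map describes plurality voting, and it also bounds the performance of exact inference with pair messages.

In the cavity interpretation~\cite{MM}, $c_\rmd$ marks the onset of a clustered phase of the kind anticipated in~\cite{PPM}. Its unfrozen part has width $(\frac12+o(1))q\ln\ln q$, compared with order $q$ for ordinary colouring. Our theorems concern trees. We have not proved that uniformly random palette-colourings of finite random graphs converge locally to the paramagnetic measure, and we make no claim about the difficulty of finding them. The estimates also give no information for small $q$. For $q=4$, it would be interesting to compute $c_\rmd$ numerically and compare it with the degree at which BP decimation fails.

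\appendix

\section{Single-vertex estimates}
\label{app:single}

Here we prove lemma~\ref{lem:basic}. We have $D=c+O(q^{3/4})$. For $y\ne x$, $\nu_k(y|x)=1/q+O(q^{-2})$, whatever the ratio $u_k$. So $y$ is absent with probability $\exp[-D/q+O(D/q^2)]=(1+o(1))p$. The number of children of colour $x$ is a sum of independent indicators with mean at most $D/q=O(\ln q)$. It exceeds $\sqrt q$ with negligible probability. Since $p\ge q^{-a}$, this remains true given that $y$ is absent.

The coupon collector theorem~\cite{ER} states that $\lfloor q(\ln q+z)\rfloor$ independent uniform draws from $q$ colours include all of them with probability tending to $\exp(-\rme^{-z})$. By monotonicity, the convergence is uniform in $z$. Since $qp$ is bounded, it follows that $c+o(q)$ draws from $q-O(1)$ colours include all of them with probability $\rme^{-qp}+o(1)$.

Given the set of children of colour $x$, the others are independent and uniform on $q-1$ colours. Given also that $y$ is absent, they are uniform on $q-2$ colours. Hence, for $y\ne x$,
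\[
 \kappa_i(x,x)=\rme^{-qp}+o(1),\qquad
 \kappa_i(x,y)-\kappa_i(x,x)=p\,\bigl(\rme^{-qp}+o(1)\bigr).
\]
This proves (ii) and, by \eqref{eq:para}, (iii).

If $i$ is $2$-typical, (iii) applied to the children gives $\nu_k(x|x)=1/q+O(q^{-2})$, which completes (i). Finally, non-private children have uniform colours, so
\[
 \hat P_i^x(i\text{ is free})=\bigl(\rme^{-qp}+o(1)\bigr)\prod_k(1-p_k).
\]
Conditioning on $K_{xy}$ can only increase this probability, which proves (iv).

\section{Contraction of the Belief Propagation messages}
\label{app:contract}

Here we prove lemma~\ref{lem:contract}. Recall that $qp\to0$. Let $i\ne o$ be $2$-typical, and let $Q=\bigotimes_{k\in\ch(i)}P_k$. Under $Q$ the incoming messages are independent. For an event $K$ concerning the colours of the children, put
\[
 W_x(K)=\sum_{(x_k)\in K}\ \prod_k\frac{m_k(x_k,x)}q,
 \qquad H_x=\prod_kh_k(x).
\]
Then $\hat P_i^x(K,\rmd\xi_i)=W_x(K)\,\rmd Q/\prod_k\E h_k(x)$, where $\E h_k(x)=1-(1-u_k)/q$. Define
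\[
 A_x=W_x(K_{xx}),\qquad B_{xy}=W_x(K_{xy}\setminus K_{xx}),
\]
\[
 \bar A=\frac1q\sum_xA_x,\qquad B_y=\frac1q\sum_xB_{xy},\qquad
 \bar B=\frac1{q-1}\sum_yB_y,\qquad Z=\bar A+\bar B.
\]
Note that $B_{xx}=0$, and that $Z$ is the average of $W_x(K_{xy})$ over $x\ne y$. By lemma~\ref{lem:basic}, $Z_0:=\E_QZ=1-o(1)$. The definitions and \eqref{eq:para} give
\begin{equation}
 \frac{\rmd P_i}{\rmd Q}=\frac Z{Z_0},\qquad
 m_i(x,y)=\frac{A_x+B_{xy}}Z,\qquad
 h_i(y)=1+\frac{B_y-\bar B}Z.
 \label{eq:bp}
\end{equation}
We write $\omega=Q(Z<1/2)$. The proof has four steps, and we may take $R_2=R_1+3$.

\subsection*{The message to the parent is nearly constant}

Let $i$ be $(R_1+1)$-typical, and fix $y\ne x$. Under $\hat P_i^x$, the variables
\[
 \pi_k(y|x)\,\mathbf 1\{\pi_k(y|x)\le q^{-\delta}\}
\]
are independent, with means $\nu_k(y|x)\sigma_k$. By \eqref{eq:allsoft}, these means add up to $c/q+o(1)=O(\ln q)$. By the Chernoff bound, the sum falls below its mean by $1/2$ with negligible probability. Hence the event
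\[
 \mathcal B_x=\Bigl\{H_x>0\ \text{ and }\ \prod_k[1-\pi_k(y|x)]>2p\ \text{ for some }y\ne x\Bigr\}
\]
has negligible $\hat P_i^x$-probability. Thus $\Delta=q^{-1}\sum_xH_x\mathbf 1_{\mathcal B_x}$ has negligible $Q$-mean.

Since $\pi_k(y|x)=m_k(y,x)/(qh_k(x))$, we have $W_x(y\text{ absent})=H_x\prod_k[1-\pi_k(y|x)]$. Outside $\mathcal B_x$, it follows that $B_{xy}\le2pH_x$ and $A_x\ge(1-2qp)H_x\ge0.9H_x$. In all cases $B_{xy}\le H_x$. Therefore
\begin{equation}
 B_y\le3p\bar A+\Delta,\qquad
 Z\ge\bar A\ge0.9\Bigl(\frac1q\sum_xH_x-\Delta\Bigr).
 \label{eq:flat}
\end{equation}
By \eqref{eq:bp}, $|h_i(y)-1|\le\frac q{q-1}(3p+\Delta/Z)$. The $P_i$-mean of $\Delta/Z$ is at most $\E_Q\Delta/Z_0$, which is negligible. Since $p\ge q^{-a}$, Markov's inequality gives
\begin{equation}
 |h_i(y)-1|\le4p\quad\text{except with negligible $P_i$-probability}.
 \label{eq:h}
\end{equation}
As $h_i\le q^2$, we obtain in particular $\Var h_i(y)=O(q^{-2})$.

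\subsection*{A priori bounds}

Let $i$ be $(R_1+2)$-typical, so that \eqref{eq:h} holds for its children. Under $Q$, the variables $[h_k(x)-1]\mathbf 1\{|h_k(x)-1|\le4p\}$ are independent, and their means add up to $o(1)$. Moreover $Dp^2=O(\ln q/q)$. By Hoeffding's inequality~\cite{BLM}, their sum is less than $-0.05$ with probability at most $\exp[-\Omega(1/(Dp^2))]$, which is negligible.

Using $\ln(1+v)\ge v-v^2$ for small $v$, we conclude that, except with negligible $Q$-probability, $H_x\ge0.9$ for all $x$ and $\Delta\le0.1$. By \eqref{eq:flat}, $\omega$ is negligible.

Also $\E_QH_x^2\le\prod_k[1+\Var h_k(x)]=O(1)$. Splitting according to whether $Z\ge1/2$, and using $A_x+B_{xy}\le H_x$, we get
\[
 \E_{P_i}m_i(x,y)^2\le\frac{2\,\E_QH_x^2+q^4\omega}{Z_0}=O(1).
\]
Hence $\tau_i=O(q^{-2})$.

\subsection*{Small values of the normalisation}

From now on let $i$ be $(R_1+3)$-typical. By the previous step, $V:=\sum_k\tau_k\le1$. We need a bound on $\omega$ which is proportional to $V$.

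Call a child $k$ \emph{deviant} if $m_k(z,x)<(1-q^{-2})\bar m_k(z,x)$ for some $z,x$. Since $\bar m_k\ge1/2$ and $\Var m_k(z,x)\le q^2\tau_k$, Chebyshev's inequality and a union bound show that this has probability at most $4q^8\tau_k$.

The function $Z$ is multilinear in the incoming messages, with non-negative coefficients. If no child other than $k$ is deviant, then
\[
 Z\ge(1-q^{-2})^D\,\E_Q[Z\mid\xi_k].
\]
Now $\E_Q[Z\mid\xi_k]/Z_0$ is the density, with respect to $P_k$, of the law of $\xi_k$ under $P_i$. By colour symmetry, conditioning on $x_k\ne x_i$ turns the latter law into $P_k$. By \eqref{eq:diag}, the density is thus at least $1-1/(q-1)$, and so $Z\ge1-o(1)$.

It follows that $Z<1/2$ requires two deviant children, whence $\omega\le(4q^8V)^2$. As $\omega$ is also negligible,
\begin{equation}
 \omega\le\omega^{1/2}\cdot4q^8V\le q^{-6}V.
 \label{eq:omega}
\end{equation}

\subsection*{Variance estimates}

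The Efron--Stein inequality~\cite{BLM} bounds the variance of a function of independent variables by the sum, over $k$, of its expected conditional variance given all the variables but the $k$th.

Fix a child $k$, and freeze the messages of the other children. Let $W'(M)$ be the weight, defined like $W_x$, of the event that the colours other than $x$ missing from those children form exactly the set $M$. Then, for $y\ne x$,
\begin{align*}
 A_x&=h_k(x)\,W'(\emptyset)+\sum_{z\ne x}\frac{m_k(z,x)}q\,W'(\{z\}),\\
 B_{xy}&=\Bigl[h_k(x)-\frac{m_k(y,x)}q\Bigr]W'(\{y\})+\sum_{z\ne x,y}\frac{m_k(z,x)}q\,W'(\{y,z\}).
\end{align*}
Each factor depending on $\xi_k$ has standard deviation at most $2\sqrt{\tau_k}$. The weights $W'$ in the two lines add up to at most
\[
 \prod_{l\ne k}h_l(x)\qquad\text{and}\qquad\prod_{l\ne k}\Bigl[h_l(x)-\frac{m_l(y,x)}q\Bigr],
\]
respectively, where $l$ runs over the other children of $i$. The second moments of these products are at most
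\[
 \prod_{l\ne k}(1+\tau_l)=O(1)\qquad\text{and}\qquad
 \prod_{l\ne k}\bigl[(1-1/q)^2+4\tau_l\bigr]=O(p^2).
\]
By the triangle inequality for standard deviations and the Efron--Stein inequality, $\Var_QA_x=O(V)$ and $\Var_QB_{xy}=O(p^2V)$. Averaging gives $\Var_QZ=O(V)$ and $\Var_Q(B_y-\bar B)=O(p^2V)$.

By \eqref{eq:bp}, the two variables
\begin{align*}
 Z\,[m_i(x,y)-\bar m_i(x,y)]&=A_x+B_{xy}-\bar m_i(x,y)Z,\\
 Z\,[h_i(y)-\E h_i(y)]&=B_y-\bar B+(1-u_i)Z/q
\end{align*}
have $Q$-mean zero. Their second moments are therefore $O(V)$ and $O(p^2V)$. If $U$ denotes either of them, the corresponding variance under $P_i$ is $\E_Q[U^2/Z]/Z_0$. The event $Z\ge1/2$ contributes at most $2\,\E_QU^2/Z_0$. Since $|U/Z|\le q^2$, its complement contributes $O(q^4\omega)$, which is $O(q^{-2}V)$ by \eqref{eq:omega}. Thus
\[
 \Var m_i(x,y)=O(V),\qquad\Var h_i(y)=O(q^{-2}V).
\]
Hence $\tau_i=O(q^{-2}V)$, which proves lemma~\ref{lem:contract}.

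\end{document}
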